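# A SHORT PROOF OF A CORRECTED ERROR BOUND FOR OFF-GRID RECOVERY OF POSITIVE LINE SPECTRA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shen, Romberg and Gu stated a squared-error bound for atomic norm-regularized least squares, applied to Gaussian measurements of $N$ samples of a line spectrum with nonnegative amplitudes. It is shown here that the constant $C$ in their probability estimate cannot be absolute, and must grow at least like $\sqrt{\log N}$. Their bound is then proved with $C=O(\log^{3/2}N)$ for noise independent of the sensing matrix, under their condition on the regularization parameter and with no separation of the frequencies. If that condition holds with a fixed relative margin, the noise may be arbitrary and $C=O(\sqrt{\log N})$, which is the optimal order. The proof rests on one inequality for nonnegative trigonometric polynomials and on standard Gaussian estimates.

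***Index Terms*—** Atomic norm, line spectra, off-grid recovery, nonnegative trigonometric polynomials, Gaussian width.

## 1. INTRODUCTION

Atomic norms [2] extend sparse recovery to dictionaries with a continuous index. Without compression, Bhaskar, Tang and Recht [3] bounded the squared denoising error by a multiple of the atomic norm of the target. Shen, Romberg and Gu [1, Theorem 1] stated a compressed version for line spectra. Their argument appeals to a restricted isometry theorem for continuous families of subspaces, of the kind developed in [4]. I have found no later proof of their bound.

For Gaussian measurements, the closest work is that of Heckel and Soltanolkotabi [5], who use Gordon's inequality to prove noiseless recovery of separated frequencies. Hankel matrix methods [6, 7] dispense with separation, but they use other estimators and rescaled measurements. For positive sources, it is well known that nonnegative polynomials vanishing on the support can replace separation [8, 9]. That idea is the starting point here.

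### 1.1. Problem Formulation

Let $\mathcal A$ consist of the atoms $\mathbf a_\omega=(\mathrm e^{\mathrm jn\omega})_{n=0}^{N-1}$, $\omega\in[0,2\pi]$. The target and the data are

$$\mathbf x^*=\sum_{k=1}^s c_k\mathbf a_{\omega_k},\quad c_k\ge0,\qquad \mathbf y=\Phi\mathbf x^*+\mathbf w. \tag{1}$$

Here $\mathbf w\in\mathbb C^M$, $M<N$, and $\Phi\in\mathbb R^{M\times N}$ has i.i.d. $\mathcal N(0,1/M)$ entries. For $\tau>0$, let $\hat{\mathbf x}$ be any solution of

$$\min_{\mathbf x}\ \tfrac12\|\mathbf y-\Phi\mathbf x\|_2^2+\tau\|\mathbf x\|_{\mathcal A}. \tag{2}$$

As in [1], the atoms carry no phase, and $\|\cdot\|_{\mathcal A}$ is the gauge of their convex hull. Thus $\|\mathbf x\|_{\mathcal A}$ equals the entry $x_0$ if $\mathbf x$ is a nonnegative combination of atoms, and is infinite otherwise. The dual norm is taken to be

$$\|\mathbf z\|_{\mathcal A}^*=\max_\omega|\operatorname{Re}\mathbf z^{\mathrm H}\mathbf a_\omega|,$$

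since [1, (24)] uses it to control both signs. The results remain valid for the larger norm $\max_\omega|\mathbf z^{\mathrm H}\mathbf a_\omega|$.

Theorem 1 of [1] asserts that $\tau\ge\|\Phi^{\mathrm T}\mathbf w\|_{\mathcal A}^*$ implies

$$\|\hat{\mathbf x}-\mathbf x^*\|_2^2\le\frac{2\tau}{1-\delta}\|\mathbf x^*\|_{\mathcal A}, \tag{3}$$

where, for a constant $C$ and all $t>0$,

$$P\left\{\delta>C\left(\sqrt{\frac{st}{M}}+\frac{s\log(2s)t}{M}\right)\right\}\le s(2\pi)^s\mathrm e^{s-t}. \tag{4}$$

The right side of (3) is read as $+\infty$ when $\delta=1$.

### 1.2. Main Contribution

The first contribution is a correction. With an absolute constant $C$ the assertion is false (Proposition 1), while with $C=\sqrt N$ it says nothing. The argument in [1] has two gaps. It places $\hat{\mathbf x}$ in the span of $s$ atoms, which nothing guarantees. It also omits a Lipschitz constant of order $N^2$ from a covering number.

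The second contribution is a short proof of (3) and (4) with $C=O(\log^{3/2}N)$, for noise independent of $\Phi$. The condition on $\tau$ and the factor $2/(1-\delta)$ are unchanged. The proof needs no chaining over subspaces, no dual problem, no Toeplitz eigenvalue bound, and no information on the number of atoms in $\hat{\mathbf x}$. If the condition on $\tau$ has a fixed relative margin, one of the two lemmas can be dropped, and the result holds for arbitrary noise with $C=O(\sqrt{\log N})$.

## 2. TWO LEMMAS ON TRIGONOMETRIC POLYNOMIALS

Let $\mathcal P$ denote the real trigonometric polynomials of degree less than $N$. Means, $L^2$ norms and convolutions of functions refer to $\mathrm d\omega/2\pi$. The letter $K$ denotes an absolute constant that may change from line to line.

If $\nu$ is a real measure on the circle and $\mathbf h=\int\mathbf a_\omega\,\mathrm d\nu$, then the Fourier coefficients of $\nu$ of order less than $N$ are the $h_n$ and their conjugates. By the Cauchy–Schwarz inequality,

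$$\left|\int u\,\mathrm d\nu\right|\le\sqrt2\,\|u\|_2\|\mathbf h\|_2,\qquad u\in\mathcal P. \tag{5}$$

The first lemma says that a measure with few negative atoms is almost positive on $\mathcal P$.

**Lemma 1.** *Let $N\ge3$, and let $\nu=\mu-\mu^*$, where $\mu$ and $\mu^*$ are finite positive measures and $\mu^*$ is supported on $\omega_1,\dots,\omega_s$. Put $\mathbf h=\int\mathbf a_\omega\,\mathrm d\nu$. Then every nonnegative $u\in\mathcal P$ satisfies*

$$\int u\,\mathrm d\nu\ge-\frac{240\,s}{\sqrt N}\,\|u\|_\infty\|\mathbf h\|_2 .$$

The proof, in Section 5.1, uses a bounded polynomial that vanishes at $1$ and is close to $1$ at the origin. Finding the best such polynomial is a problem of Halász, solved in [11]; for several prescribed zeros see [12]. The explicit construction used here is borrowed from interaction-free measurement [13]. Related filters with norm of order $s/\sqrt N$ appear in [10].

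The second lemma concerns the noise polynomial

$$Z(\omega)=\operatorname{Re}\mathbf w^{\mathrm H}\Phi\mathbf a_\omega,\qquad \|Z\|_\infty=\|\Phi^{\mathrm T}\mathbf w\|_{\mathcal A}^*.$$

It says that the peaks of $Z$ can be lowered at a small cost in $L^2$. A similar splitting of the noise is used for the Lasso in [14].

**Lemma 2.** *Fix $\mathbf w$ and $1\le t\le N/200$, and put $\eta=1/(2\log N)$. With probability at least $1-2\mathrm e^{-t}$, there is $\psi\in\mathcal P$ such that*

$$Z\le(1-\eta)\|Z\|_\infty+\psi,\qquad \|\psi\|_\infty\le7\|Z\|_\infty,\qquad \|\psi\|_2\le K\sqrt{t/N}\,\|Z\|_\infty .$$

The proof is in Section 5.2.

## 3. RECOVERY ERROR OF POSITIVE LINE SPECTRA

**Theorem 1.** *There is an absolute constant $C_0$ for which the following statements hold in the setting of Section 1.1.*

*(a) Let $\mathbf w$ be fixed, or independent of $\Phi$. There is a random $\delta\in[0,1]$ such that (3) holds for all $\mathbf x^*$ in (1), all positive $\tau\ge\|\Phi^{\mathrm T}\mathbf w\|_{\mathcal A}^*$ and all solutions of (2), and*

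$$P\left\{\delta>C_0(\log N)^{3/2}\,\frac{s+\sqrt t}{\sqrt M}\right\}\le3\mathrm e^{-t},\qquad t\ge1. \tag{6}$$

*(b) Let $0<\eta<1$. There is a random $\delta\in[0,1]$ such that (3) holds for all $\mathbf x^*$ in (1), all $\mathbf w$ and $\tau>0$ with $\|\Phi^{\mathrm T}\mathbf w\|_{\mathcal A}^*\le(1-\eta)\tau$, and all solutions of (2), and*

$$P\left\{\delta>C_0\,\frac{\eta^{-1}s\sqrt{\log N}+\sqrt t}{\sqrt M}\right\}\le\mathrm e^{-t},\qquad t\ge1. \tag{7}$$

The proof is in Section 5.3. Three comments are in order.

First, the theorem contains (4). For $t\le s$, the right side of (4) exceeds $1$. For $t>s$, one has $s+\sqrt t\le2\sqrt{st}$ and $3\le s(2\pi\mathrm e)^s$. Hence (4) holds in case (a) with $C=2C_0(\log N)^{3/2}$, and in case (b) with $C=O(\eta^{-1}\sqrt{\log N})$.

Second, the frequencies may be arbitrarily close, and the same $\delta$ serves all targets with $s$ lines.

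Third, a dependence on $N$ is unavoidable, even for one line and no noise.

**Proposition 1.** *Let $N\ge\mathrm e^{17M}$, $\mathbf x^*=(1,\dots,1)^{\mathrm T}$, $\mathbf w=\mathbf 0$ and $0<\tau\le N/32$. With probability at least $1/4$, every solution of (2) has $\|\hat{\mathbf x}-\mathbf x^*\|_2^2\ge N/4$.*

The proof is in Section 5.4. Here $s=1$ and $\|\mathbf x^*\|_{\mathcal A}=1$, so (3) forces $\delta\ge3/4$ with probability at least $1/4$. At $t=5$, the right side of (4) is $2\pi\mathrm e^{-4}<1/4$. Therefore (4) requires

$$C\left(\sqrt{5/M}+5\log 2/M\right)\ge3/4.$$

Taking $M=\lfloor(\log N)/17\rfloor$ shows that $C$ must grow at least like $\sqrt{\log N}$. Zero noise satisfies every margin, so this order is optimal in case (b) for fixed $\eta$.

## 4. CONCLUSION

The bound of [1] for positive line spectra is false with an absolute constant. It holds with a logarithmic correction when the noise is independent of $\Phi$, or when the condition on $\tau$ has a fixed relative margin. Two questions are left open. In case (a), the upper and lower bounds on $C$ differ by a factor $\log N$. Noise that depends on $\Phi$ is not treated without a margin.

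## 5. PROOF

Put $D_n(\omega)=n^{-1}\sum_{k=0}^{n-1}\mathrm e^{\mathrm jk\omega}$. The Fejér kernel $F_n=n|D_n|^2$ has mean $1$ and Fourier coefficients $(1-|k|/n)_+$. Four classical results are used.

- **Fejér–Riesz theorem.** Every nonnegative $u\in\mathcal P$ equals $|p|^2$ for a trigonometric polynomial $p$ with frequencies in $[0,N-1]$.
- **Bernstein's inequality.** A trigonometric polynomial of degree at most $N$ satisfies $\|p'\|_\infty\le N\|p\|_\infty$.
- **Gaussian concentration.** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $L\sqrt{2t}$ with probability at most $\mathrm e^{-t}$.
- **Gordon's inequality** ([15]; see [2, Section 3]). Let $T$ be a closed subset of the unit sphere of $\mathbb R^N$. Let $W(T)=\mathbb E\max_{\mathbf v\in T}\mathbf g^{\mathrm T}\mathbf v$, where $\mathbf g$ is standard Gaussian. With probability at least $1-\mathrm e^{-t}$,

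$$\min_{\mathbf v\in T}\|\Phi\mathbf v\|_2\ge1-\frac{1+W(T)+\sqrt{2t}}{\sqrt M}. \tag{8}$$

### 5.1. The Proof of Lemma 1

The plan is to approximate $u$ by a nonnegative $q\in\mathcal P$ that vanishes at every $\omega_k$.

Put $d=\lfloor N/3\rfloor$ and $L=\lfloor d/s\rfloor+1$, so that $s(L-1)\le d$ and $sL>N/3$. Let $R$ be the rotation of the plane by $\pi/(2L)$, and define

$$b(z)=\big[(R\operatorname{diag}(1,z))^L\big]_{11}.$$

This polynomial has degree less than $L$, since the last diagonal factor fixes the first basis vector. For $|z|=1$ the matrix is unitary, so $|b(z)|\le1$. Also $b(1)=\cos(\pi/2)=0$ and $b(0)=\cos^L(\pi/(2L))$.

The product $f(\omega)=\prod_{k=1}^s b(\mathrm e^{\mathrm j(\omega-\omega_k)})$ therefore has frequencies in $[0,d]$, vanishes at every $\omega_k$, and satisfies $|f|\le1$. Its mean is $b(0)^s\ge1-\pi^2s/(8L)$. Hence

$$\|1-f\|_2^2\le2-2b(0)^s\le\frac{\pi^2s}{4L}\le\frac{9s^2}{N}. \tag{9}$$

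Normalize $\|u\|_\infty=1$ and write $u=|p|^2$ by the Fejér–Riesz theorem. Split $p$ into

$$p_-=(2F_{2d}-F_d)*p,\qquad p_+=p-p_-.$$

Then $|p_-|\le3$ and $|p_+|\le4$. The frequencies of $p_-$ lie in $[0,2d-1]$, and those of $p_+$ lie in $[d+1,N-1]$. It follows that

$$\tilde p=p_-f+p_+\bar f$$

has frequencies in $[0,N-1]$. Thus $q=|\tilde p|^2$ belongs to $\mathcal P$ and vanishes at every $\omega_k$, which gives $\int q\,\mathrm d\nu=\int q\,\mathrm d\mu\ge0$. Moreover,

$$|u-q|\le(|p|+|\tilde p|)\,|p-\tilde p|\le8\cdot7\,|1-f|.$$

By (5) and (9),

$$\int u\,\mathrm d\nu\ge\int(u-q)\,\mathrm d\nu\ge-168\sqrt2\,\frac{s}{\sqrt N}\|\mathbf h\|_2.\qquad\square$$

### 5.2. The Proof of Lemma 2

The case $\mathbf w=\mathbf 0$ is trivial, so rescale to $\|\mathbf w\|_2^2=2M/N$. The entries of $\Phi^{\mathrm T}\mathbf w$ are i.i.d., and a direct computation gives

$$\mathbb E\,Z(\omega)Z(\omega')=\operatorname{Re}\big[D_N(\omega-\omega')+\beta D_N(\omega+\omega')\big] \tag{10}$$

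for some $|\beta|\le1$.

*The maximum is large.* Let $Q$ be the standard Gaussian tail function, and define $\lambda$ by $Q(\lambda)=4t/N$. Then $4\le\lambda^2\le2\log N$. By (10), the values $Z(2\pi k/N)$ with $0<k<N/2$ are independent standard Gaussians, and there are at least $N/4$ of them. So $\|Z\|_\infty\ge\lambda$, except with probability at most $(1-4t/N)^{N/4}\le\mathrm e^{-t}$.

*The peaks have little energy.* Put $\ell=\lambda-2/\lambda\ge\lambda/2$ and $r(\omega)=|D_N(2\omega)|\le1$. By (10), the variance of $Z(\omega)$ is at most $1+r$. Therefore

$$\mathbb E\,(Z(\omega)-\ell)_+^2\le\int_0^\infty x^2\mathrm e^{-\frac{(x+\ell)^2}{2(1+r)}}\,\mathrm dx\le K\lambda^{-3}\mathrm e^{-(1-r)\ell^2/2}\le KQ(\lambda)N^{r}.$$

The last step uses $\lambda^2-4\le\ell^2\le2\log N$ and $\lambda^{-1}\mathrm e^{-\lambda^2/2}\le KQ(\lambda)$.

Since $N^r/r^2$ increases for $r\ge2/\log N$, one has $N^r\le\mathrm e^2+Nr^2$ on $[0,1]$. The mean of $r(\omega)^2$ is $1/N$, so $\mathbb E\|(Z-\ell)_+\|_2^2\le Kt/N$.

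The inequality $\|Z\|_2\le\|\Phi^{\mathrm T}\mathbf w\|_2$ shows that $\|(Z-\ell)_+\|_2$ is a $\sqrt{2/N}$-Lipschitz function of $\sqrt M\Phi$. Hence $\|(Z-\ell)_+\|_2\le K\sqrt{t/N}$, except with probability at most $\mathrm e^{-t}$.

*Smoothing.* Outside the two exceptional events, the function $\chi=\big(Z-(1-2\lambda^{-2})\|Z\|_\infty\big)_+$ satisfies

$$\chi\le2\lambda^{-2}\|Z\|_\infty,\qquad \|\chi\|_2\le K\sqrt{t/N}. \tag{11}$$

Let $B$ equal $\pi\lambda N$ on $|\omega|\le1/(\lambda N)$ and vanish elsewhere. It is even and has mean $1$. Taylor's formula and $\|Z''\|_\infty\le N^2\|Z\|_\infty$ give

$$Z\le B*Z+\lambda^{-2}\|Z\|_\infty\le(1-\lambda^{-2})\|Z\|_\infty+B*\chi .$$

Since $F_N\ge N/2$ on $|\omega|\le1/N$, one has $B\le2\pi\lambda F_N$. Take $\psi=2\pi\lambda\,F_N*\chi\in\mathcal P$. The first assertion follows from $\lambda^{-2}\ge\eta$. The other two follow from (11) and $2\le\lambda\le\|Z\|_\infty$. $\square$

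### 5.3. The Proof of Theorem 1

If $t>N/200$, the thresholds in (6) and (7) exceed $1$ for large $C_0$, because $M<N$. So assume $1\le t\le N/200$. In case (a), condition on $\mathbf w$.

Write $\hat{\mathbf x}=\int\mathbf a_\omega\,\mathrm d\mu$ with $\mu\ge0$, and let $\mu^*$ place mass $c_k$ at $\omega_k$. Put $\nu=\mu-\mu^*$ and $\mathbf h=\hat{\mathbf x}-\mathbf x^*$, so that $h_0=\int\mathrm d\nu$.

*Step 1: optimality.* This step follows [1, 3]. The objective in (2) has nonnegative derivative at $\hat{\mathbf x}$ in the direction of $\mathbf x^*$. That is, $\operatorname{Re}(\mathbf w-\Phi\mathbf h)^{\mathrm H}\Phi\mathbf h\ge\tau h_0$. Since $|Z|\le\tau$,

$$\|\Phi\mathbf h\|_2^2\le\int(Z-\tau)\,\mathrm d\nu\le\int(\tau-Z)\,\mathrm d\mu^*\le2\tau\|\mathbf x^*\|_{\mathcal A}. \tag{12}$$

Define $\delta$ as the least number in $[0,1]$ such that $\|\Phi\mathbf h\|_2^2\ge(1-\delta)\|\mathbf h\|_2^2$ for all errors $\mathbf h$ allowed in the case under consideration. Then (3) holds, and it remains to bound $\delta$.

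*Step 2: the excess mass is small.* In case (a), take $\eta$ and $\psi$ from Lemma 2, excluding an event of probability at most $2\mathrm e^{-t}$. In case (b), take $\psi=0$. In both cases $u=(1-\eta)\tau+\psi-Z$ satisfies $0\le u\le9\tau$. By (12), $\int(Z-\tau)\,\mathrm d\nu\ge0$. Lemma 1 and (5) now give

$$-\frac{K\tau s}{\sqrt N}\|\mathbf h\|_2\le\int u\,\mathrm d\nu\le-\eta\tau h_0+\sqrt2\,\|\psi\|_2\|\mathbf h\|_2 .$$

Thus $h_0\le K\kappa\|\mathbf h\|_2/\sqrt N$, where

$$\kappa=(s+\sqrt t)\log N\ \text{ in case (a)},\qquad \kappa=s/\eta\ \text{ in case (b)}.$$

*Step 3: the errors have small Gaussian width.* For $\mathbf g\in\mathbb R^N$, put $G(\omega)=\mathbf g^{\mathrm T}\mathbf a_\omega$. Apply Lemma 1 to $u=\|G\|_\infty-\operatorname{Re}(\zeta G)$ for every $|\zeta|=1$. Together with Step 2, this yields

$$|\mathbf g^{\mathrm T}\mathbf h|\le\|G\|_\infty\Big(h_0+\frac{480s}{\sqrt N}\|\mathbf h\|_2\Big)\le\frac{K_1\kappa}{\sqrt N}\|G\|_\infty\|\mathbf h\|_2 \tag{13}$$

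with an absolute constant $K_1$.

Suppose $\mathbf h\ne\mathbf 0$, and choose $|\zeta|=1$ with $\operatorname{Re}(\zeta^2\sum_nh_n^2)=0$. Then $\zeta\mathbf h/\|\mathbf h\|_2=(\mathbf v_1+\mathrm j\mathbf v_2)/\sqrt2$ for real unit vectors $\mathbf v_1,\mathbf v_2$. By (13), both lie in the deterministic closed set

$$T=\Big\{\mathbf v\in\mathbb R^N:\ \|\mathbf v\|_2=1,\ \ |\mathbf g^{\mathrm T}\mathbf v|\le K_1\kappa\sqrt{2/N}\,\|G\|_\infty\ \text{ for all }\mathbf g\in\mathbb R^N\Big\}.$$

By Bernstein's inequality, $\|G\|_\infty$ is at most twice the maximum of $|G|$ over $8N$ equally spaced points. For standard Gaussian $\mathbf g$, the real and imaginary parts of these values have variance at most $N$. This gives the Salem–Zygmund bound $\mathbb E\|G\|_\infty\le K\sqrt{N\log N}$, and hence $W(T)\le K\kappa\sqrt{\log N}$.

Put $\varepsilon=(1+W(T)+\sqrt{2t})/\sqrt M$. Since $\Phi$ is real, (8) shows that, outside a further event of probability at most $\mathrm e^{-t}$, every nonzero error satisfies

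$$\frac{\|\Phi\mathbf h\|_2^2}{\|\mathbf h\|_2^2}=\frac{\|\Phi\mathbf v_1\|_2^2+\|\Phi\mathbf v_2\|_2^2}{2}\ge(1-\varepsilon)_+^2\ge1-2\varepsilon .$$

So $\delta\le2\varepsilon\le K(\kappa\sqrt{\log N}+\sqrt t)/\sqrt M$, which proves (6) and (7). $\square$

### 5.4. The Proof of Proposition 1

For $0<k<N/2$, let $\mathbf b_k=(\cos(2\pi kn/N))_{n=0}^{N-1}$, which is the average of two atoms. These vectors are orthogonal to each other and to $\mathbf x^*$, and $\|\mathbf b_k\|_2^2=N/2$. Hence

$$\mathbf g_0=\sqrt{M/N}\,\Phi\mathbf x^*,\qquad \mathbf g_k=\sqrt{2M/N}\,\Phi\mathbf b_k$$

are independent standard Gaussian vectors in $\mathbb R^M$.

Put $\boldsymbol\xi=\sqrt8\,\mathbf g_0$. By Markov's inequality, $\|\boldsymbol\xi\|_2\le4\sqrt M$ with probability at least $1/2$. Condition on such a $\boldsymbol\xi$. Each of the $2^M$ orthants with vertex $\boldsymbol\xi$ contains a unit cube within distance $5\sqrt M$ of the origin. Its Gaussian measure is therefore at least $(2\pi)^{-M/2}\mathrm e^{-25M/2}\ge\mathrm e^{-14M}$. The probability that some orthant contains no $\mathbf g_k$ with $k\ge1$ is at most

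$$2^M\exp(-N\mathrm e^{-14M}/4)\le2^M\exp(-\mathrm e^{3M}/4)\le1/2 .$$

If every orthant contains such a point, no hyperplane strictly separates $\boldsymbol\xi$ from these points. Then $\boldsymbol\xi=\sum_{k\ge1}\alpha_k\mathbf g_k$ is a convex combination. The vector $\mathbf x'=\frac12\sum_k\alpha_k\mathbf b_k$ satisfies $\Phi\mathbf x'=\mathbf y$ and $\|\mathbf x'\|_{\mathcal A}=1/2$.

Comparing objective values in (2) gives $\|\hat{\mathbf x}\|_{\mathcal A}\le1/2$. Every entry of $\hat{\mathbf x}$ then has modulus at most $1/2$, so $\|\hat{\mathbf x}-\mathbf x^*\|_2^2\ge N/4$. $\square$
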